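\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\stab}{stab}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{\mbox{ }\hfill$\square$\par\medskip}
\def\etal{\textit{et al.\ }}

\begin{document}
\title{Invariant observers for matched observations on compact Lie groups: a classification of input-independent almost global convergence}
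\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns left invariant systems on a compact connected Lie group whose output is generated by an effective, transitive left action, the case of matched observations. We ask when a left invariant observer on the group can drive its error to the unobservable subgroup from an almost global open set of initial errors that is the same for all inputs. We prove that this is possible if and only if the stabiliser lies in a normal subgroup that is a product of groups $SO(n)$, $U(n)$ and $Sp(n)$ acting on Stiefel manifolds. In every other case no such set is dense, and its Haar measure is bounded away from one, uniformly over observers. The obstruction applies to all static innovations, to dynamic gains provided the observer converges locally for every initial gain, and to continuous observers with arbitrary memory provided the error stays in the set. It is derived from Smith's fixed point theory for a maximal torus. We also construct, for every output space of a non-abelian group, a gradient observer whose radius of convergence is within a factor two of the optimum, and we find the largest connected domain of convergence for flag manifolds.
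\end{abstract}

\section{Introduction}\label{sec:intro}

Nonlinear observers on Lie groups are valued for a guarantee that linearisation does not provide: convergence from almost every initial error, whatever the motion of the system. The model result is the complementary filter on $SO(3)$ \cite{MHP}, and much of the later theory seeks other systems that share its behaviour. Bonnabel \etal \cite{BMR} described the observers that respect a given symmetry. Lageman \etal \cite{LTMfull} combined an internal model with a gradient innovation, and in \cite{LTM} they extended this design to outputs in a homogeneous space. The latter paper distinguishes \emph{complementary} observations, where the output action and the kinematics have opposite handedness, from \emph{matched} observations, where they have the same handedness. Its method rests on autonomous error dynamics and applies only to the first case.

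Matched observations go back to Brockett \cite{Brockett} and model an external sensor that watches a moving body. Here the error dynamics depend on the motion, and non-local results for observers on the group concern particular systems. Trumpf \etal \cite{TMHL} proved almost global convergence for vector measurements on $SO(3)$. Sarlette and Lageman \cite{SL} obtained an explicit region of attraction for vector measurements on $SO(n)$, and Melis \etal \cite{MBMH} recently extended the complementary filter to scalar measurements. The invariant extended Kalman filter \cite{BaBo} and the equivariant filter \cite{EqF} apply to general groups, but their guarantees are local. The theory of synchronous models \cite{vGM} identifies the right internal model and leaves the correction term to be found for each application. Global results are available by embedding the problem in a linear system and recovering the group element by optimisation \cite{LS}. To our knowledge there has been no criterion for deciding which matched systems admit almost global observers on the group. The classical obstruction \cite{BhBe} excludes global convergence only.

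In this paper we give such a criterion for compact groups. As in \cite{LTM}, the error must converge to the unobservable subgroup from a set of initial errors that does not depend on the input. We show that a left invariant observer can achieve this almost globally exactly when the output consists of orthonormal frames, observed under $SO(n)$, $U(n)$ or $Sp(n)$, together with a full measurement of the rest of the group (Theorem~\ref{thm:main}). For all other outputs even semi-global convergence is impossible. These include unoriented axes in $\R^3$, complex projective spaces other than the two-sphere, and every output of an exceptional group with nontrivial stabiliser. The behaviour of the attitude filter is therefore a property of the classical groups in their defining representations, and does not follow from symmetry alone. For the remaining systems we estimate how large the domain of convergence can be, and often determine it exactly (Theorems~\ref{thm:radius} and~\ref{thm:flag}).

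The main contribution is the necessity proof. It starts from the classical fact that a domain of attraction is contractible \cite{Wilson,BhBe}. For matched observations the domain is also invariant under conjugation, and its projections along unobservable subgroups are contractible too. Smith theory converts these facts into a logarithm on a maximal torus that is compatible with all stabilisers. If this logarithm is defined almost everywhere, the stabilisers generate a distributive lattice of subtori, and this determines the root datum. The last step is related to Loos's characterisation of symmetric spaces with cubic unit lattice \cite{Loos}. An obstruction to almost global behaviour of a different kind, for synchronisation, is due to Markdahl \cite{Markdahl}.

Section~\ref{sec:problem} defines the systems and observers and states the classification. Section~\ref{sec:structure} studies the topology of domains of convergence, and Section~\ref{sec:class} derives the necessary condition. Section~\ref{sec:synthesis} constructs observers, first for Stiefel outputs (Subsection~\ref{sec:stiefel}) and then for general outputs (Subsection~\ref{sec:general}). Section~\ref{sec:example} treats attitude estimation and Section~\ref{sec:conclusions} concludes.

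\section{Invariant systems with matched observations}\label{sec:problem}

This section fixes the class of observers and the notion of convergence.

Let $G$ be a compact connected Lie group with identity $I$, Lie algebra $\g$, a bi-invariant metric and normalised Haar measure. Let $G$ act transitively on $M$ from the left. We assume that the action is effective, since its kernel is never observable. Fix $y_0\in M$ and let $H=\stab(y_0)$, with Lie algebra $\h$. We give $M=G/H$ the quotient metric. The system is
\begin{equation}\label{eq:sys}
\dot X=Xu,\qquad y=Xy_0,
\end{equation}
where $u$ and $y$ are measured. A \textbf{trajectory} is any continuous, piecewise smooth curve $X\colon[0,\infty)\to G$. If $X$ is eventually periodic, its \textbf{unobservable subgroup} is the closed subgroup
\[
K_X=\{k\in G\mid ky(t)=y(t)\text{ for all large }t\}.
\]

We consider left invariant observers made of an internal model and an innovation,
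\begin{equation}\label{eq:obs}
\dot{\hat X}=\hat X\bigl(u+\beta(e,z)\bigr),\qquad
\dot z=-u\cdot z+\gamma(e,z),\qquad e=\hat X^{-1}y .
\end{equation}
The \textbf{gain} $z$ lies in an open, convex, invariant subset $\cZ$ of a finite-dimensional representation of $G$. The maps $\beta$ and $\gamma$ are locally Lipschitz, and solutions are assumed to exist in $G\times\cZ$ for all $t\geq0$. The observer is \textbf{static} if $\cZ$ is a point. Gradient observers with an invariant cost are static. The invariant extended Kalman filter with constant noise covariances has the form \eqref{eq:obs}, with $z$ the error covariance.

The error $E=X\hat X^{-1}$ and the transformed gain $\zeta=X\cdot z$ satisfy
\begin{equation}\label{eq:err}
\dot E=-\bigl(\Ad_X\beta(e,z)\bigr)E,\qquad \dot\zeta=X\cdot\gamma(e,z),
\end{equation}
where $e=X^{-1}Ey$ and $z=X^{-1}\cdot\zeta$. These equations contain $X$ but not $u$. They have two symmetries.
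\begin{itemize}
\item[(S1)] For $g\in G$, the map $(E,\zeta)\mapsto(gEg^{-1},g\cdot\zeta)$ takes solutions along $X$ to solutions along $gX$.
\item[(S2)] If $ky(t)=y(t)$ for all $t$, the map $(E,\zeta)\mapsto(Ek,\zeta)$ takes solutions along $X$ to solutions along $X$.
\end{itemize}

\begin{definition}\label{def:domain}
Call an open subset of $G\times\cZ$ \textbf{attracted} if, along every eventually periodic trajectory $X$, one has $d(E(t),K_X)\to0$ uniformly for $(E(0),\zeta(0))$ in each of its compact subsets. The union $\cB$ of all attracted sets is attracted. An open neighbourhood $\cU$ of $I$ is a \textbf{domain of convergence} if
\[
\cU\times\{z_0\}\subset\cB\qquad\text{and}\qquad \cU_0\times\cZ\subset\cB
\]
for some $z_0\in\cZ$ fixed by $G$ and some neighbourhood $\cU_0$ of $I$.
\end{definition}

Thus the observer converges from $\cU$ when its gain starts at an isotropic value, and it converges locally for every initial gain. For a static observer the condition is simply that $\cU$ is attracted. No uniformity over trajectories is required.

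The form \eqref{eq:obs} can be dropped if the error is required to stay in $\cU$.

\begin{definition}\label{def:trap}
An \textbf{invariant estimator} is any rule that assigns to $(\hat X(0),u,y)$ a curve $\hat X$ in $G$ starting at $\hat X(0)$, is continuous in $(t,\hat X(0))$, and assigns $g\hat X$ to $(g\hat X(0),u,gy)$. An open neighbourhood $\cU$ of $I$ is a \textbf{trapping domain} if there is an $\epsilon>0$ such that, along every periodic trajectory with $|u|\le\epsilon$, errors starting in $\cU$ remain in $\cU$ and converge to $K_X$, uniformly on compact subsets.
\end{definition}

This definition allows input-dependent gains and infinite memory, and tests only slow motions. The errors of an invariant estimator also satisfy (S1) and (S2). For (S2), replace $\hat X(0)$ by $k^{-1}\hat X(0)$ and $y$ by $k^{-1}y=y$. From now on a \textbf{domain} means a set that satisfies either definition for some observer or estimator.

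\begin{example}\label{ex:att}
A fixed camera watches a rigid body with attitude $R\in SO(3)$ and extracts an axis of the body, as in \cite[Example~1]{LTM}. If the two ends of the axis can be told apart, then $M=S^2$ and $H=SO(2)$. Otherwise $M=\R P^2$ and $H\cong O(2)$. The two systems have the same linearisation.
\end{example}

\begin{definition}
The pair $(G,M)$ is of \textbf{Stiefel type} if $G$ has a closed normal subgroup $N=N_1\times\dots\times N_q$, $q\geq0$, such that $H=H_1\times\dots\times H_q$, each $N_j$ is isomorphic to some $SO(n)$, $U(n)$ or $Sp(n)$, and $H_j\subset N_j$ is the stabiliser of a nonempty orthonormal family of vectors in $\R^n$, $\mathbb C^n$ or $\mathbb H^n$ respectively.
\end{definition}

In this case the output determines $X$ modulo $N$, and the orbit $Ny_0$ is a product of Stiefel manifolds. Full state measurement is the case $q=0$.

\begin{theorem}\label{thm:main}
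Consider the system \eqref{eq:sys}.
\begin{enumerate}
\item[(i)] If $(G,M)$ is of Stiefel type, there is a smooth static observer with a domain of convergence of measure one. This domain is also trapping, and from it $e(t)\to y_0$ for every bounded input.
\item[(ii)] Otherwise no domain is dense, and there is a constant $c<1$, depending only on $(G,M)$, such that every domain has measure at most $c$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) concerns exceptional sets that are independent of the input, and its hypothesis includes inputs that are not exciting. It makes no claim about exceptional sets that move with the input, about observers that converge only under persistent excitation, or about observers that are not left invariant.
\end{remark}

\section{Structure of domains of convergence}\label{sec:structure}

The aim of this section is a constraint that every domain satisfies, whatever its size (Theorem~\ref{thm:log}).

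Fix a domain $\cU$. If it is a trapping domain, let $\cZ=\{z_0\}$ be a point and let $\cB$ be the union of the conjugates of $\cU$. By (S1) this union is again a trapping domain. For a domain of convergence the corresponding properties are given by the next lemma.

\begin{lemma}\label{lem:inv}
The set $\cB$ of Definition~\ref{def:domain} is invariant under the action in (S1), and is forward invariant for \eqref{eq:err} along every trajectory.
\end{lemma}

\begin{proof}
The first claim follows from (S1) and $K_{gX}=gK_Xg^{-1}$.

Let $\Phi$ be the transition map of \eqref{eq:err} along a trajectory $X_1$ on $[0,t_1]$. It is a homeomorphism onto an open set, so it suffices to show that $\Phi(\cB)$ is attracted. Let $C\subset\Phi(\cB)$ be compact and let $X_2$ be eventually periodic. Join $X_1(t_1)$ to $X_2(0)$ by a smooth path traversed in time $\delta$, with transition map $\Psi$. The right-hand side of \eqref{eq:err} is bounded near $C$, uniformly in $X\in G$. Hence for small $\delta$ the map $\Psi^{-1}$ is defined on $C$ and takes it into $\Phi(\cB)$. Then $\Phi^{-1}\Psi^{-1}(C)$ is a compact subset of $\cB$. The concatenation of $X_1$, the path and $X_2$ is eventually periodic, with unobservable subgroup $K_{X_2}$. Uniform convergence along it from $\Phi^{-1}\Psi^{-1}(C)$ gives uniform convergence along $X_2$ from $C$.
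\end{proof}

In either case $\{E\mid(E,z_0)\in\cB\}$ is a domain that contains $\cU$ and is invariant under conjugation. We replace $\cU$ by this set.

\begin{lemma}\label{lem:contr}
Let $X$ be periodic and $K=K_X$. Then the image $\cB_K$ of $\cB$ in $G/K\times\cZ$ is contractible.
\end{lemma}

\begin{proof}
Slowing $X$ down does not change $K$, so for a trapping domain we may assume $|u|\le\epsilon$. By (S2) the evolution along $X$ descends to $G/K\times\cZ$, and it keeps the open set $\cB_K$ within itself. This set contains $D\times\cZ$, where $D$ is a small ball about the base point. A compact subset of $\cB_K$ lies in the image of a compact subset of $\cB$. The evolution therefore deforms it, within $\cB_K$, into the contractible set $D\times\cZ$. Thus $\cB_K$ is a connected manifold whose homotopy groups vanish.
\end{proof}

An intersection of closed subgroups of $G$ equals the intersection of finitely many of them. Since the action is effective, some finite subset of $M$ has trivial joint stabiliser. A periodic trajectory whose output visits this subset has $K_X=\{I\}$. Hence $\cB$ itself is contractible. In particular, every domain of a static observer lies in a connected domain.

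We use the following form of Smith's theorem \cite[Chapter~III, \S10]{Bredon}. \emph{If a torus acts smoothly, with finitely many orbit types, on a manifold with the rational cohomology of a point, then the fixed point set has the rational cohomology of a point.}

Let $T$ be a maximal torus of $G$, with Lie algebra $\ft$ and Weyl group $W$. For $y\in M$ put $S_y=T\cap\stab(y)$, and let $\s_y$ be its Lie algebra.

\begin{theorem}\label{thm:log}
There is a continuous $W$-equivariant map $\sigma\colon\cU\cap T\to\ft$, with $\exp\sigma(x)=x$ and $\sigma(I)=0$, such that for all $y\in M$ and $x,x'\in\cU\cap T$
\begin{equation}\label{eq:compat}
x^{-1}x'\in S_y\quad\Longrightarrow\quad\sigma(x')-\sigma(x)\in\s_y .
\end{equation}
\end{theorem}

\begin{proof}
The torus acts on $\cB$ by (S1), with fixed set $\cB^T\subset T\times\cZ$. It has finitely many orbit types, as it does on any product of a compact manifold and a representation. By Smith's theorem $\cB^T$ is connected and $H^1(\cB^T;\mathbb Q)=0$. Since $\pi_1(T)$ is free abelian, the projection $\cB^T\to T$ has a unique continuous lift $\tilde\sigma\colon\cB^T\to\ft$ vanishing at $(I,z_0)$. Put $\sigma(x)=\tilde\sigma(x,z_0)$. The normaliser of $T$ preserves $\cB^T$ and fixes $(I,z_0)$, so $\sigma$ is equivariant by uniqueness.

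Let $y=gy_0$ and $K=\bigcap_{x\in T}\stab(xy)$. Finitely many $x_i$ suffice in this intersection. Thus $K=K_X$ for a periodic trajectory in $Tg$ that passes through the points $x_ig$. The group $K$ is normalised by $T$, and $K\cap T=S_y$. Conjugation by $T$ therefore descends to $G/K$, and $T$ acts on $\cB_K$.

The fixed set of $T$ in $G/K$ is a union of closed submanifolds. Its tangent space at the base point is $(\g/\mathfrak k)^T=\ft/\s_y$. Its component through the base point is therefore the torus $TK/K=T/S_y$. By Lemma~\ref{lem:contr} and Smith's theorem, $\cB_K^T$ is connected, so it lies in $T/S_y\times\cZ$. As before, its projection to $T/S_y$ lifts to a map $\sigma_K\colon\cB_K^T\to\ft/\s_y$ vanishing at $(K,z_0)$.

The maps $(x,\zeta)\mapsto\tilde\sigma(x,\zeta)+\s_y$ and $(x,\zeta)\mapsto\sigma_K(xK,\zeta)$ lift the same map $\cB^T\to T/S_y$. They agree at $(I,z_0)$, so they agree on the connected set $\cB^T$. Hence $\sigma(x)+\s_y$ depends only on $xS_y$.
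\end{proof}

\section{Output spaces with almost global domains}\label{sec:class}

We now prove Theorem~\ref{thm:main}(ii). Throughout the section we assume that there is a dense domain, or that there are domains of measure arbitrarily close to one. We deduce that $(G,M)$ is of Stiefel type.

The two cases can be treated together. Choose conjugation invariant domains $\cU_\nu$, $\nu=1,2,\dots$, as follows. In the first case all are equal to one dense domain, and ``almost every'' will mean outside a meagre set. In the second case their complements have summable measures, and ``almost every'' will mean outside a null set.

For any maximal torus $T$, almost every $x\in T$ lies in $\cU_\nu$ for all large $\nu$. In the first case this holds because the conjugates of an open set of regular elements of $T$ form an open subset of $G$. In the second it follows from the Borel--Cantelli lemma and Weyl's integration formula.

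Let $\sigma_\nu$ be the maps given by Theorem~\ref{thm:log}. We say that a statement holds \textbf{generically} if, for almost every $x$, it holds for all large $\nu$. Translates and finite conjunctions of such statements hold generically. We omit the index $\nu$ and write
\[
\Delta_a\sigma(x)=\sigma(xa)-\sigma(x),\qquad a\in T .
\]
Then
\begin{equation}\label{eq:cocycle}
\exp\Delta_a\sigma(x)=a,\qquad \Delta_{ab}\sigma(x)=\Delta_a\sigma(xb)+\Delta_b\sigma(x).
\end{equation}
A closed subgroup $A\subset T$ with Lie algebra $\mathfrak a$ is \textbf{compatible} if, for each $a\in A$, generically $\Delta_a\sigma(x)\in\mathfrak a$. By \eqref{eq:compat} every $S_y$ is compatible.

\begin{lemma}\label{lem:lattice}
Compatible subgroups are connected. Under intersection and product they form a distributive lattice.
\end{lemma}

\begin{proof}
The first identity in \eqref{eq:cocycle} gives $A=\exp\mathfrak a$. Closure under intersection is immediate, and closure under products follows from the second identity.

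Let $A,B,C$ be compatible, and put $\mathfrak d=(\mathfrak a\cap\mathfrak b)+(\mathfrak a\cap\mathfrak c)$. Let $a\in A\cap BC$ have finite order $m$, and write $a=bc$ with $b\in B$, $c\in C$. Difference operators commute, so generically
\[
\Delta_a\Delta_b\sigma\in\mathfrak a\cap\mathfrak b,\qquad \Delta_a\Delta_c\sigma\in\mathfrak a\cap\mathfrak c .
\]
By \eqref{eq:cocycle}, generically $\Delta_a\Delta_a\sigma\in\mathfrak d$. For suitable $x$ and $\nu$ the vectors $v_i=\Delta_a\sigma(xa^i)$, $0\le i<m$, are therefore congruent modulo $\mathfrak d$. Their sum telescopes to zero, so $v_0\in\mathfrak d$ and $a=\exp v_0\in(A\cap B)(A\cap C)$. Elements of finite order are dense in $A\cap BC$. Hence $A\cap BC=(A\cap B)(A\cap C)$. The dual law follows, as in any lattice.
\end{proof}

\begin{example}
Let $SU(3)$ act on $S^5$ and let $T$ be the diagonal torus. The stabilisers in $T$ of the coordinate vectors are three circles $A,B,C$ with trivial pairwise intersections, while $A\cap BC=A$. So there is no dense domain. The actions of $U(3)$ and $SO(6)$ on the same sphere are of Stiefel type.
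\end{example}

Every element of $H$ lies in a maximal torus of $G$, and the intersection of that torus with $H$ is connected by Lemma~\ref{lem:lattice}. Hence $H$ is connected. We may assume that it is nontrivial. Choose $T$ to contain a maximal torus $S$ of $H$, so that $S=T\cap H=S_{y_0}$. Let $\pm\mu_1,\dots,\pm\mu_r$ be the distinct nonzero weights of $S$ on $T_{y_0}M=\g/\h$.

\begin{proposition}\label{prop:circles}
There are circles $C_1,\dots,C_m\subset T$, $m\geq r$, permuted by $W$, whose product is direct, such that $S=C_1\times\dots\times C_r$ and $\mu_1,\dots,\mu_r$ are the coordinate characters of $S$. Each $C_i$ is $W$-conjugate to one of $C_1,\dots,C_r$.
\end{proposition}

\begin{proof}
Let $A_i\subset S$ be the kernel of the character $\mu_i$. Take a small nonzero $v\in T_{y_0}M$ in the real weight space of $\pm\mu_i$. It is normal to the orbit $Ty_0$, because $S$ fixes that orbit pointwise. By the slice theorem for the action of $T$, the point $y=\exp_{y_0}v$ has $S_y=A_i$. Thus $A_i$ is compatible, and so connected. It follows that the $\mu_i$ are primitive and that the $A_i$ are distinct subtori of codimension one in $S$. Their intersection is trivial, since an effective isometric action has a faithful isotropy representation.

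Put $C_i=S\cap\bigcap_{j\neq i}A_j$. Then $A_i\cap C_i$ is trivial, and distributivity gives
\[
A_iC_i=S\cap\bigcap_{j\ne i}A_iA_j=S .
\]
So $\mu_i$ maps $C_i$ isomorphically onto $U(1)$, and $(\mu_1,\dots,\mu_r)\colon S\to U(1)^r$ is an isomorphism.

Let $C_1,\dots,C_m$ be the distinct $W$-conjugates of these circles. Each is an intersection of groups $S_y$, and so is compatible. For $i\ne j$ the group $C_i\cap C_j$ is finite and connected, hence trivial. By distributivity $C_i\cap\prod_{j\ne i}C_j$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{The normal subgroup.} Put $T_N=C_1\times\dots\times C_m$. As a $W$-module, $\ft$ is the sum of the centre of $\g$ and the Cartan subalgebras of the simple ideals. The latter are irreducible, nontrivial and pairwise non-isomorphic. The Lie algebra of $T_N$ is a submodule, so it is the sum of a central subspace and some of these Cartan subalgebras. Hence $T_N$ is a maximal torus of a closed connected normal subgroup $N$, and $W$ acts on $T_N$ through the Weyl group of $N$. Since $H$ is a union of conjugates of $S$, it lies in $N$.

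\emph{The root datum of $N$.} Generators $f_i$ of the cocharacter lattices of the $C_i$ form a basis of the cocharacter lattice of $T_N$. Let $\varepsilon_i$ be the dual basis. The Weyl group acts by signed permutations of the $f_i$. A reflection therefore changes the sign of one $f_i$, or interchanges $f_i$ with $\pm f_j$. A root and its coroot are integral, are negated by their reflection, and pair to $2$. Up to sign, each such pair is thus one of
\[
(\varepsilon_i\pm\varepsilon_j,\ f_i\pm f_j),\qquad(\varepsilon_i,\ 2f_i),\qquad(2\varepsilon_i,\ f_i).
\]
The root datum splits as a direct sum over the orbits of $W$ on the indices.

Consider an orbit with $n$ indices, and join $i$ to $j$ if one of $\varepsilon_i\pm\varepsilon_j$ is a root. This graph is connected. Choose the signs of the $f_i$ so that the edges of a spanning tree give roots $\varepsilon_i-\varepsilon_j$. Their reflections generate all permutations of the orbit, so every $\varepsilon_i-\varepsilon_j$ is a root. Each of the families $\{\varepsilon_i+\varepsilon_j\}$, $\{\varepsilon_i\}$ and $\{2\varepsilon_i\}$ then consists of roots or contains none. The last two exclude each other, and either forces the first. The four possibilities are the root data of $U(n)$, $SO(2n)$, $SO(2n+1)$ and $Sp(n)$.

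An isomorphism of root data is induced by an isomorphism of the compact connected groups \cite[Chapter~IX, \S4]{Bourbaki}. So $N$ is a direct product of such groups $N_j$, and the $C_i$ are their standard coordinate circles.

\emph{The stabiliser.} Each nonzero weight of $S$ on $\n$ occurs in only one factor. The root decomposition of $\h$ therefore gives $H=\prod H_j$ with $H_j\subset N_j$. Fix a factor, and number its circles so that those in $S$ are the first $k$, where $k\geq1$.

The only nonzero weights of $S$ on $\g/\h$ are the $\pm\varepsilon_i$. Every other nonzero weight space of $S$ in $\n_j\otimes\mathbb C$ thus lies in $\h_j\otimes\mathbb C$. Hence $H_j$ contains the standard subgroup $U(k)$, $SO(2k)$ or $Sp(k)$. It equals this subgroup unless some $\varepsilon_i$ is a root of $H_j$, and in that case all of $\pm\varepsilon_1,\dots,\pm\varepsilon_k$ are roots.

For a symplectic factor this is impossible, because $2\varepsilon_i$ is already a root. For a unitary factor it would make $H_j$ semisimple, whereas the determinant is nontrivial on $H_j$. For an orthogonal factor it makes $H_j$ of type $B_k$. The defining representation of $N_j$ has nonzero $S$-weights $\pm\varepsilon_1,\dots,\pm\varepsilon_k$, each once. As an $H_j$-module it is then the sum of the vector representation, of dimension $2k+1$, and a trivial module. So $H_j$ lies in a conjugate of $SO(2k+1)$, and equals it by dimension.

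In all cases $H_j$ is the pointwise stabiliser of a subspace. The subspace is nonzero because the action is effective. Thus $(G,M)$ is of Stiefel type.
\end{proof}

\section{Observer synthesis}\label{sec:synthesis}

All observers in this section are smooth and static, with $\beta(y_0)=0$. We first give a convergence criterion and then apply it to particular innovations.

Let $\Omega\subset\g$ be an open $\Ad$-invariant neighbourhood of $0$ that $\exp$ maps diffeomorphically onto its image. The conjugate $F=X^{-1}EX$ of the error satisfies $e=Fy_0$ and $\dot FF^{-1}=\Ad_Fu-u-\beta(e)$. While $F=\exp\xi$ with $\xi\in\Omega$, one also has $\dot FF^{-1}=\int_0^1\Ad_{\exp s\xi}\dot\xi\,ds$. Hence
\begin{equation}\label{eq:gauss}
\langle\lambda,\dot\xi\rangle=-\langle\lambda,\beta(e)\rangle\qquad\text{whenever }[\lambda,\xi]=0 .
\end{equation}

\begin{lemma}\label{lem:lyap}
Suppose that
\begin{enumerate}
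\item[(a)] $\langle\xi,\beta(\exp(\xi)y_0)\rangle>0$ for all $\xi\in\Omega\setminus\h$, and
\item[(b)] each error that starts in $\exp\Omega$ stays in a compact subset of $\exp\Omega$.
\end{enumerate}
Then $\exp\Omega$ is both a domain of convergence and a trapping domain, and from it $e(t)\to y_0$ for every bounded input.
\end{lemma}

\begin{proof}
By \eqref{eq:gauss}, $\frac{d}{dt}|\xi|^2=-2\langle\xi,\beta(e)\rangle\le0$. For a bounded input $\xi$ is Lipschitz in time, so $\langle\xi,\beta(e)\rangle\to0$ by Barbalat's lemma. By (a) and (b), $e\to y_0$. Thus $d(Ey,y)\to0$ and $\dot E\to0$. If $X$ is eventually periodic, every accumulation point of $E$ then fixes the whole limiting output curve, so $d(E,K_X)\to0$.

Near $I$ the distance $d(E,I)=|\xi|$ does not increase. By (S2) the same is true of $d(E,K_X)$, once it is small and $X$ has become periodic. Together with continuous dependence on $E(0)$, this makes the convergence uniform on compact sets.
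\end{proof}

We will also use the following fact. A smooth vector-valued map on an open set extends smoothly by zero after multiplication by a suitable positive function $\chi$. It is enough to sum a compactly supported partition of unity with sufficiently small coefficients. We call such a $\chi$ a \textbf{cut-off}.

\subsection{Observers for outputs of Stiefel type}\label{sec:stiefel}

Suppose that $M=Gy_0$ is an orbit in a faithful orthogonal representation $\rho$. We regard weights as vectors $\mu\in\ft$, so that $\rho(\xi)$ has eigenvalues $i\langle\mu,\xi\rangle$ for $\xi\in\ft$. The cost $\frac\kappa2|\hat Xy_0-y|^2$, $\kappa>0$, gives the gradient innovation defined by
\begin{equation}\label{eq:grad}
\langle\beta(e),\eta\rangle=\kappa\langle e,\rho(\eta)y_0\rangle,\qquad\eta\in\g .
\end{equation}
The next result extends the analyses of \cite{TMHL,SL}. The norm $\|\cdot\|$ is the operator norm.

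\begin{proposition}\label{prop:linear}
Suppose that $\lambda+\mu$ is a weight or zero whenever $\lambda,\mu$ are weights with $\langle\lambda,\mu\rangle<0$. Then the innovation \eqref{eq:grad} satisfies the hypotheses of Lemma~\ref{lem:lyap} with $\Omega=\{\xi\mid\|\rho(\xi)\|<\pi\}$.
\end{proposition}

\begin{proof}
The principal matrix logarithm inverts $\exp$ on $\Omega$. Let $\lambda$ and $\xi$ lie in a common Cartan subalgebra, and let $y_\mu$ be the components of $y_0$ in its complex weight spaces. Then
\begin{equation}\label{eq:sine}
\langle\lambda,\beta(\exp(\xi)y_0)\rangle=\kappa\sum_\mu\langle\mu,\lambda\rangle\sin\langle\mu,\xi\rangle\,|y_\mu|^2 .
\end{equation}
For $\lambda=\xi\in\Omega$ this is positive unless $\rho(\xi)y_0=0$, which proves (a).

For (b), maximise $\langle\lambda,\xi\rangle$ over the union of the adjoint orbits of the weights. A maximiser $\lambda$ commutes with $\xi$, so it is a weight for a Cartan subalgebra containing both. The maximum is therefore $\|\rho(\xi)\|$. If a weight $\mu$ has $\langle\mu,\xi\rangle>0$, then $\langle\mu,\lambda\rangle\geq0$, since otherwise $\lambda+\mu$ would give a larger value. The weights are symmetric about zero, so every term of \eqref{eq:sine} is nonnegative. By \eqref{eq:gauss}, $\langle\lambda,\dot\xi\rangle\le0$ for every maximiser. The right derivative of $\|\rho(\xi(t))\|$ is the largest of these numbers, so this norm does not increase.
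\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The orbit $Ny_0$ lies in a sum of copies of the defining representations of the $N_j$. The nonzero weights are the $\pm\varepsilon_i$, and we choose the metric on $\n$ to make the $\varepsilon_i$ orthonormal. Proposition~\ref{prop:linear} gives an innovation $\beta_N$ and a set $\Omega_N\subset\n$. The set $\exp\Omega_N$ consists of the elements without eigenvalue $-1$, and has measure one in $N$.

Write $\g=\n\oplus\mathfrak l$ as a sum of ideals, and extend the metric so that they are orthogonal. Identify $\mathfrak l$ with the Lie algebra of $G/N$, and let $\Omega'\subset\mathfrak l$ be the open region bounded by the tangent cut locus. It is star-shaped and $\Ad$-invariant, and $\exp$ maps it diffeomorphically onto a subset of $G/N$ of measure one.

Each point of $M$ over this subset is uniquely $\exp(\eta)e'$ with $\eta\in\Omega'$ and $e'\in Ny_0$. Set
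\[
\beta(\exp(\eta)e')=\chi(\eta)\bigl(\beta_N(e')+\eta\bigr)
\]
with a cut-off $\chi$, and $\beta=0$ elsewhere. Let $\Omega=\Omega_N\times\Omega'$. Projecting to $G/N$ shows that $\exp$ is a diffeomorphism on $\Omega$. Its image has measure one by Fubini's theorem.

For $\xi=\xi_N+\eta\in\Omega$ one has $e'=\exp(\xi_N)y_0$ and
\[
\langle\xi,\beta\rangle=\chi(\eta)\bigl(\langle\xi_N,\beta_N(e')\rangle+|\eta|^2\bigr),
\]
which gives (a). The argument of Proposition~\ref{prop:linear} shows that $\|\rho(\xi_N)\|$ does not increase. Projecting \eqref{eq:err} to $G/N$ shows that $\Ad_X\eta$ moves along a ray towards zero. This gives (b), and Lemma~\ref{lem:lyap} applies.
\end{proof}

\begin{remark}
Every $M$ is the orbit of a unit vector in some faithful representation $\rho\colon G\to SO(V)$. The observer above can be run on $SO(V)$. Its output error converges whenever $\det(I+\rho(E(0)))\neq0$, and hence for almost every $E(0)\in G$. Its estimate, however, need not remain in $G$. Theorem~\ref{thm:main} identifies the systems for which an enlargement of the state space, as used in embedding designs such as \cite{LS}, cannot be avoided within our class of observers.
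\end{remark}

\subsection{Observers for general outputs}\label{sec:general}

When no almost global domain exists, one would like the largest domain available. Assume that $G$ is not abelian, since otherwise $H$ is trivial. Put
\[
\ell=\inf\{|\xi|\mid\exp\xi\in H,\ \xi\notin\h\}>0,\qquad a=\max_{|\xi|=1}\|\ad_\xi\| .
\]
Thus $\ell$ is the infimum of the periods of nonconstant outputs under constant inputs of unit norm.

\begin{theorem}\label{thm:radius}
No domain contains a ball about $I$ of radius greater than $\ell/2$. There is a gradient observer for which the open ball of radius
\[
r_0=\min\{\ell/2,\ \pi/a\}\geq\ell/4
\]
is a domain in both senses. In particular, the optimal radius is exactly $\ell/2$ whenever $\ell\le2\pi/a$.
\end{theorem}

\begin{proof}
Suppose a domain contains a larger ball. Then it contains the path $\exp(s\xi)$, $|s|\le\frac12$, for some $\xi\notin\h$ with $\exp\xi\in H$. Choose $T$ with $\xi\in\ft$. By continuity $\sigma(\exp s\xi)=s\xi$. Applying \eqref{eq:compat} to the endpoints gives $\xi\in\h$, a contradiction.

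The number $a$ is the length of a longest root $\alpha$, and $\exp(4\pi\alpha/a^2)=I$. Since $\h$ contains no nonzero ideal of $\g$, some conjugate of $\alpha$ lies outside $\h$. Hence $\ell\le4\pi/a$ and $r_0\geq\ell/4$.

Let $\Omega=\{|\xi|<r_0\}$. On $\Omega$ one has $\|\ad_\xi\|<\pi$, so $\exp$ is a local diffeomorphism. If two points of $\Omega$ have the same exponential, their difference is central and exponentiates to $I$. It is shorter than $\ell$, so it lies in $\h$ and is zero. Thus $\exp$ is a diffeomorphism on $\Omega$.

Let $\xi\in\Omega$ and $0\ne\eta\in\Omega\cap\h^\perp$ be distinct, with $\exp(\xi)y_0=\exp(\eta)y_0$. We claim that
\begin{equation}\label{eq:acute}
|\xi|>|\eta|\qquad\text{and}\qquad\langle\xi,\eta\rangle>0 .
\end{equation}
Scale the metric so that $a=2$, and put $b=|\eta|<\pi/2$ and $c=|\xi|<\pi/2$. The universal cover of $G$ has curvature at most $1$ and injectivity radius $\pi$. The angles of a geodesic triangle of perimeter less than $2\pi$ are therefore at most those of its comparison triangle on the unit sphere \cite[Chapters~II.1 and II.4]{BH}.

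In the cover, join $\exp\eta$ to $\exp\xi$ by a minimal geodesic $\exp\eta\exp s\omega$, $0\le s\le1$, of length $d=|\omega|>0$. Then $d<\ell$ and $\exp\omega$ projects into $H$, so $\omega\in\h$. The triangle with vertices $I$, $\exp\eta$, $\exp\xi$ thus has a right angle at $\exp\eta$. Comparison gives $\cos c\le\cos b\cos d$, so $c>b$. The comparison angle $\theta$ at $I$ satisfies
\[
\sin b\,\sin c\,\cos\theta=\cos d-\cos b\cos c\geq\frac{\cos c\,\sin^2b}{\cos b}>0 .
\]
This proves \eqref{eq:acute}.

By the first inequality in \eqref{eq:acute}, the map $\eta\mapsto\exp(\eta)y_0$ is injective on $\Omega\cap\h^\perp$. It is the Riemannian exponential of $M$, so it is a diffeomorphism onto the ball of radius $r_0$ about $y_0$. Set $\beta(\exp(\eta)y_0)=\chi(|\eta|^2)\eta$ with a cut-off $\chi$, and $\beta=0$ elsewhere. This is the gradient innovation of a cost depending only on $d(\hat Xy_0,y)$. For $\xi\in\Omega\setminus\h$ the point $\exp(\xi)y_0$ lies in the ball and differs from $y_0$, so \eqref{eq:acute} gives (a). Then $|\xi|$ does not increase, which gives (b).
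\end{proof}

For flag manifolds the whole optimal domain can be found.

\begin{theorem}\label{thm:flag}
Let $G$ be simple with trivial centre, and let $M\subset\g$ be a nonzero adjoint orbit. The gradient innovation $\beta(e)=\kappa[y_0,e]$ has
\[
\cU_*=\{\exp\xi\mid\|\ad_\xi\|<\pi\}
\]
as a domain in both senses. Every connected domain, of any observer or estimator, is contained in $\cU_*$.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:linear} for the adjoint representation. For the second it suffices to show that no domain meets the boundary of $\cU_*$.

A boundary point $x$ lies in a maximal torus $T$ with a root $\alpha$ whose character takes the value $-1$ at $x$. The Weyl orbit $M\cap\ft$ spans $\ft$, so it contains a point not orthogonal to $\alpha$. Move this point off $\ft$ by the rank one subgroup associated with $\alpha$. The result is a point $y\in M$ with a nonzero component in the real root space of $\pm\alpha$, and in no other root space. Hence $S_y$ is the kernel of the character of $\alpha$.

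Suppose that $x$ lies in a domain, and let $x'$ be its image under the reflection in $\alpha$. Then $x^{-1}x'\in S_y$, so \eqref{eq:compat} gives $\langle\alpha,\sigma(x')\rangle=\langle\alpha,\sigma(x)\rangle$. By equivariance these numbers are also opposite, so both vanish. The character of $\alpha$ then takes the value $1$ at $x=\exp\sigma(x)$, a contradiction.
\end{proof}

For example, let $PU(n)$ act on $\mathbb CP^{n-1}$ or on a complex Grassmannian. Then $\cU_*$ consists of the classes of unitary matrices whose spectrum lies in an open half circle. It is dense only for $n=2$.

\section{Example: Attitude estimation from an observed axis}\label{sec:example}

We return to Example~\ref{ex:att}. Identify $\mathfrak{so}(3)$ with $\R^3$ by $\omega_\times v=\omega\times v$, so that $d(E,I)$ is the rotation angle of $E$ and $a=1$. The system is $\dot R=R\omega_\times$, and $e=\hat R^\top y$.

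For an oriented axis, $(SO(3),S^2)$ is of Stiefel type. The innovation \eqref{eq:grad} gives
\[
\dot{\hat R}=\hat R\bigl(\omega+\kappa\,y_0\times e\bigr)_\times .
\]
Its domain consists of all errors other than half turns, in agreement with \cite{TMHL}.

For an unoriented axis, $H$ contains the half turns about axes orthogonal to $y_0$, and $\ell=\pi$. The union of the conjugates of a connected domain is a ball about $I$ or the whole group. By Theorem~\ref{thm:radius}, every connected domain therefore consists of rotations by less than $\pi/2$. These rotations have measure
\[
\frac1\pi\int_0^{\pi/2}(1-\cos\theta)\,d\theta=\frac12-\frac1\pi\approx0.18 .
\]
The bound is attained by
\[
\dot{\hat R}=\hat R\bigl(\omega+\kappa\,(e^\top y_0)\,y_0\times e\bigr)_\times ,
\]
which does not depend on the sign of $e$. Indeed, for $|\xi|<\pi/2$ the representative $e=\exp(\xi)y_0$ has $e^\top y_0>0$, so Lemma~\ref{lem:lyap} applies. Losing the sign of the measurement thus reduces the best connected domain from almost all of $SO(3)$ to about $18\%$ of it.

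In this example the failure is visible along a single trajectory. Take any static observer with $\beta(y_0)=0$ that has a domain of convergence. For $R\equiv I$ the non-identity component of $H$ consists of equilibria, and by (S2) it uniformly attracts a small closed tube around itself. For large $\tau$ the time-$\tau$ map sends the tube into its interior. This persists for all $\tau$-periodic trajectories that stay close enough to $I$, and some of these have trivial unobservable subgroup. Along such a trajectory an open set of initial errors fails to converge.

\section{Conclusions}\label{sec:conclusions}

For matched observations on a compact connected Lie group, we have classified the systems that admit a left invariant observer with an almost global, input-independent domain, in the sense of Definition~\ref{def:domain} or Definition~\ref{def:trap}. They are the systems of Stiefel type, and for them a static observer suffices. For all other systems the measure of a domain is bounded away from one. Gradient observers then attain the optimal radius up to a factor two, and the optimal connected domain on flag manifolds. The corresponding classifications for non-compact groups, for observers without left invariance, and for exceptional sets that depend on the input are not addressed here.

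\end{document}
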